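# NEAREST-POINT SELECTIONS CHARACTERIZE SET CONVERGENCE AFTER A SMALL CHANGE OF METRIC

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the relation between convergence of closed sets and convergence of their nearest points to a reference point. We show that the metric of any complete separable metric space without isolated points can be changed, by a factor of at most $1+\epsilon$, so that (1) for every non-empty closed set, each point of a dense $G_\delta$ has a unique nearest point which is stable under perturbation of the set, and (2) a sequence of such sets converges, in the Wijsman sense for the new metric, if and only if its nearest points converge for a dense set of reference points. For compact spaces this convergence is Hausdorff convergence, and the result removes the lim sup hypothesis from a theorem of Schochetman and Smith. In general the hypothesis cannot be removed without changing the metric. The norm metric of a real Banach space has property (1) exactly when the space is reflexive and locally uniformly rotund. If the space contains a disc, then all members of any countable family of selections diverge along some convergent sequence of compact sets. We apply these results to tie-breaking in infinite horizon optimization.

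**Key Words and Phrases**

Complete metric space, Hausdorff metric, Wijsman convergence, nearest-point selection, uniqueness point, remetrization, infinite horizon optimization.

## 1 Introduction

An infinite horizon optimization problem asks for
$$\inf_{x\in X}C(x),$$
where $(X,d)$ is a metric space of *strategies* and $C$ is a discounted cost. One usually solves instead the problems
$$\inf_{x\in X}C(x,T),\qquad T>0,$$
in which costs after time $T$ are ignored. Their solution sets $X^*(T)$ may be large, so ties must be broken. Schochetman and Smith [13] proposed taking a solution nearest to a fixed reference point $p$. This leads to the question of how convergence of sets is related to convergence of their nearest points.

Suppose $X$ is compact and $F_i,F$ are non-empty closed subsets. Let $S_p(F)$ be a point of $F$ nearest to $p$, and let $F^1$ be the set of *uniqueness points*, i.e. those $p$ having only one nearest point in $F$. The main theorem of [13], Theorem 5.2, states that $F_i\to F$ in the Hausdorff metric if and only if
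$$F\supseteq\limsup F_i\qquad\text{and}\qquad S_p(F_i)\to S_p(F)\ \text{ for all }p\in F^1 \tag{1.1}$$
and all choices of $S_p$. The first condition in (1.1) is itself half of set convergence. It is dropped in [13] only when $F^1=X$. Moreover, as noted there, a uniqueness point may be hard to find. Both difficulties are real: for the metric of Example 5.6 of [13], we will exhibit a proper closed subset $F$ with $F^1=F$.

The theory was developed in [14], applied to discrete problems in [12], and carried to spaces whose closed bounded sets are compact in [15]. Characterizations of set convergence by nearest points alone are known under geometric assumptions. Rockafellar and Wets [11, Proposition 4.9] treat closed sets in Euclidean space, while Sonntag [17] and Tsukada [19] treat convex sets in reflexive spaces with suitably smooth and rotund norms. The known results on the abundance of uniqueness points are also geometric. They begin with Stechkin [18] for uniformly convex spaces, and include the work of Lau [7] and Konyagin [6] on reflexive spaces (see also [2]) and of Zamfirescu [20] on Alexandrov spaces.

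Our objective is to dispense with compactness, geometric assumptions and the first condition in (1.1), all at once. The starting point is that the metric on a strategy space is chosen by the modeler. We prove that if $(X,d)$ is complete, separable and without isolated points, then there is a single metric $\rho$, with $d\le\rho\le(1+\epsilon)d$, for which every non-empty closed set has a dense $G_\delta$ of stable uniqueness points. For this metric, convergence of nearest points is equivalent to Wijsman convergence of the sets. When $X$ is compact, this is the same convergence as in [13]. The theorem also applies to spaces such as $c_0$ and $L^1[0,1]$, where no equivalent norm has the required property. We are not aware of an earlier remetrization theorem of this kind.

In section 2 we recall the notions of set convergence that we need. In section 3 we define stable uniqueness points and establish their basic properties. Section 4 contains the construction of $\rho$. In section 5 we prove the main result, Theorem 5.1, and examine its limits. We determine the Banach spaces in which no change of metric is needed, and we show that neither separability nor the absence of isolated points can be omitted. We also show that, in a space containing a disc, no countable list of selections serves for all convergent sequences. Finally, in section 6, we return to the sets $X^*(T)$.

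## 2 Convergence of Closed Subsets

Let $(X,\rho)$ be a metric space and $\mathcal C(X)$ the collection of its non-empty closed subsets. We write $B(x,r)$ for an open ball and
$$\rho(x,F)=\inf_{y\in F}\rho(x,y),\qquad x\in X,\ F\in\mathcal C(X).$$
We give $\mathcal C(X)$ the *Wijsman topology*, the weakest one for which each function $F\mapsto\rho(x,F)$ is continuous. Thus $F_i\to F$ means that $\rho(x,F_i)\to\rho(x,F)$ for every $x$. Since distance functions are 1-Lipschitz, it is enough to verify this for a dense set of $x$.

Recall that $\liminf F_i$ is the set of limits of sequences $x_i\in F_i$, and $\limsup F_i$ is the set of their cluster points. The following facts are standard [1].

(a) If $F_i\to F$, then $F=\liminf F_i=\limsup F_i$. The converse holds if closed balls are compact.

(b) Convergence in the Hausdorff distance $D$ implies $F_i\to F$.

(c) If $X$ is compact, then the Wijsman topology is the topology of $D$, and it is the same for all metrics compatible with the topology of $X$.

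Now suppose $d\le\rho\le2d$. Then Hausdorff convergence for $d$ implies Wijsman convergence for $\rho$. If closed balls are compact, the two metrics have the same Wijsman convergent sequences, by (a). In other spaces they need not, and we will always indicate which metric is meant.

## 3 Uniqueness Point Results

Without compactness, nearest points need not exist, and a unique nearest point need not be stable. We therefore work with the sets
$$N(p,G,\gamma)=\{x\in G:\rho(p,x)<\rho(p,G)+\gamma\},\qquad \gamma>0.$$
For $F\in\mathcal C(X)$ and $\eta>0$, let $W_\eta(F)$ be the set of $p$ for which there exist a neighborhood $\mathcal U$ of $F$ and $\gamma>0$ such that
$$\operatorname{diam}\bigcup_{G\in\mathcal U}N(p,G,\gamma)<\eta .$$
The elements of
$$F^s=\bigcap_{n=1}^\infty W_{1/n}(F)$$
will be called *stable uniqueness points* for $F$. Given sets $F_i$, we call $x_i\in F_i$ an *approximate nearest-point sequence for $p$* if $\rho(p,x_i)-\rho(p,F_i)\to0$. Such sequences always exist.

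**Lemma 3.1** *Each $W_\eta(F)$ is open and contains $F$. If $X$ is complete and $p\in F^s$, then $p$ has exactly one nearest point $S_p(F)$ in $F$. If in addition $F_i\to F$, then every approximate nearest-point sequence for $p$ converges to $S_p(F)$.*

*Proof:* If $\rho(p,p')<\gamma/4$, then $N(p',G,\gamma/2)\subseteq N(p,G,\gamma)$ for every $G$. Hence $W_\eta(F)$ is open. For $p\in F$, take $\gamma=\eta/6$ and $\mathcal U=\{G:\rho(p,G)<\eta/6\}$. The union in the definition then lies in $B(p,\eta/3)$, so $p\in W_\eta(F)$.

Let $X$ be complete and $p\in F^s$. As $\gamma\downarrow0$, the non-empty sets $N(p,F,\gamma)$ decrease and their diameters tend to zero. Their closures thus have exactly one common point $x$, which is the unique nearest point. Given $\eta$, choose $\mathcal U$ and $\gamma$ as in the definition. For large $i$ we have $F_i\in\mathcal U$ and $x_i\in N(p,F_i,\gamma)$. Since $x\in N(p,F,\gamma)$, it follows that $\rho(x_i,x)<\eta$. ∎

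For compact spaces we recover the uniqueness set of [13]. The next lemma is essentially Lemma 5.1 of that paper.

**Lemma 3.2** *If $X$ is compact, then $F^s=F^1$.*

*Proof:* Lemma 3.1 gives $F^s\subseteq F^1$. Suppose $p$ has the unique nearest point $x$ in $F$, but $p\notin W_\eta(F)$. Then there exist $F_i$ with $D(F_i,F)<1/i$ and $x_i\in N(p,F_i,1/i)$ with $\rho(x_i,x)\ge\eta/3$. A cluster point of $\{x_i\}$ is a nearest point in $F$ different from $x$, which is impossible. ∎

In the opposite direction, convergent selections produce a limit set.

**Lemma 3.3** *Let $\{F_i\}$ be a sequence in $\mathcal C(X)$ and $E$ a dense subset of $X$. Suppose that for each $p\in E$ some approximate nearest-point sequence for $p$ converges to a point $x(p)$. Then $F_i\to F$, where $F$ is the closure of $\{x(p):p\in E\}$.*

*Proof:* Fix $p\in E$. Then
$$\lim\rho(p,F_i)=\rho(p,x(p))\ge\rho(p,F).$$
For each $q\in E$, the point $x(q)$ is a limit of points of the $F_i$, so $\lim\rho(p,F_i)\le\rho(p,x(q))$. Taking the infimum over $q$ gives $\lim\rho(p,F_i)=\rho(p,F)$. Since $E$ is dense, $F_i\to F$. ∎

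## 4 Perturbation of the Metric

We now construct a metric for which every $F^s$ is dense. The use of small bumps together with Baire's theorem is familiar from the variational principle of Deville, Godefroy and Zizler [3]. There, the perturbation is chosen after the minimization problem is given. Here, each perturbed objective must be the distance from a point of $X$, in one metric fixed before $F$ is known. The inequalities which allow a function to serve as the distance from a point are those used by Katětov [5].

We begin with a standard extension formula.

**Lemma 4.1** *Let $\rho$ be a metric on $X$, let $L\ge1$, and let $\sigma$ be a metric on a non-empty subset $Y$ with $\rho\le\sigma\le L\rho$ on $Y$. Then $\sigma$ extends to a metric $\rho'$ on $X$ with $\rho\le\rho'\le L\rho$.*

*Proof:* Define
$$\rho'(x,y)=\min\Big\{L\rho(x,y),\ \inf_{u,v\in Y}\big[L\rho(x,u)+\sigma(u,v)+L\rho(v,y)\big]\Big\}.$$
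This function is symmetric and lies between $\rho$ and $L\rho$. It agrees with $\sigma$ on $Y$, because $L\rho\ge\sigma$ there. For the triangle inequality, add one of the expressions being minimized for $(x,y)$ to one for $(y,z)$. The sum dominates such an expression for $(x,z)$. This is immediate unless both pass through $Y$, in which case it follows from
$$\sigma(u,v)+L\rho(v,y)+L\rho(y,u')+\sigma(u',v')\ge\sigma(u,v').\qquad∎$$

The next lemma is the main step. We alter the distances from a countable compact set of points near $p$. Finitely many of these points have distance functions which are constant on thin shells about $p$. For one of them, a whole layer of $F$ is therefore tied for nearest. The remaining points break this tie in favor of a small ball. Because the tie is exact, an arbitrarily shallow dent suffices to break it, and this is what allows a compact set of reference points to control a non-compact space.

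**Lemma 4.2** *Let $(X,\rho)$ be separable and let $P$ be a subspace without isolated points. Let $p\in P$, $r>0$, $R>0$ and $0<\theta\le1$. Then there exist a metric $\rho'$ on $X$, a countable compact set $Q\subseteq P\cap B(p,r)$, and a function $\tau:X\to(0,\infty)$, locally bounded away from zero, with the following properties.*

*(i) $\rho\le\rho'\le\min\{(1+\theta)\rho,\ \rho+13r\}$, and $\rho'(x,y)=\rho(x,y)$ whenever $x,y\notin B(p,r)$.*

*(ii) Let $\rho''$ be any metric on $X$ such that $\rho\le\rho''\le2\rho$ and*
$$\rho'(q,x)\le\rho''(q,x)\le\rho'(q,x)+\tau(x),\qquad q\in Q,\ x\in X.$$
*If $F\in\mathcal C(X)$ and $3r<\rho(p,F)\le R$, then $Q$ meets the set $W_r(F)$ formed with respect to $\rho''$.*

*Proof:* All balls in this proof refer to $\rho$. Put
$$t(x)=\rho(p,x),\qquad Z=\{x:t(x)\ge r\},\qquad a=\theta r/5,$$
and let $z_1,z_2,\dots$ be dense in $X$.

*The set $Q$.* Choose an integer $m\ge6$ with $3R/m\le a$, and distinct points $q_1,\dots,q_m$ in $P\cap B(p,a)$. Next choose $w>0$ such that
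$$4w\le a,\qquad 6w\le\rho(q_k,q_l)\quad(k\ne l).$$
For each $k$, put $q_{k,0}=q_k$ and choose distinct points $q_{k,1},q_{k,2},\dots$ of $P\cap B(p,a)\cap B(q_k,w)$, different from $q_k$ and converging to it. Let $Q$ consist of all the $q_{k,j}$, $j\ge0$. This set is countable and compact, and $q_{k,j}$ is isolated in it when $j\ge1$. Hence we may choose $w\ge c_1\ge c_2\ge\dots>0$ with
$$c_j\le\rho\big(q_{k,j},\,Q\setminus\{q_{k,j}\}\big),\qquad 1\le k\le m,\ j\ge1. \tag{4.1}$$
Put $c_0=0$.

*The new distance functions.* For integers $0\le\nu\le R/w$, let $I_\nu=[(\nu-1)w,(\nu+2)w]$. For $1\le k\le m$ and real $\xi$, define
$$\psi_k(\xi)=\xi+a+\sum_{\nu\equiv k\ (\mathrm{mod}\ m)}\big|I_\nu\cap[\xi,\infty)\big|,$$
where $|\cdot|$ denotes length. The intervals in this sum are disjoint. Thus $\psi_k$ is constant on each of them and has slope one elsewhere. In particular, it is non-decreasing and 1-Lipschitz. The sum has at most $R/(mw)+1$ terms, so
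$$\xi+a\le\psi_k(\xi)\le\xi+2a+3w. \tag{4.2}$$
For fixed $\xi$, the numbers $|I_\nu\cap[\xi,\infty)|$ are non-decreasing in $\nu$ and lie in $[0,3w]$. Two different residue classes interlace, so $\psi_k(\xi)-\psi_l(\xi)$ is an alternating sum of a monotone sequence of such numbers. Consequently,
$$|\psi_k(\xi)-\psi_l(\xi)|\le3w. \tag{4.3}$$

Now put $f_{k,0}(x)=\psi_k(t(x))$ and, for $j\ge1$,
$$f_{k,j}(x)=\min\Big\{\psi_k(t(x))+c_j,\ \max\big\{\psi_k(t(x)),\ \psi_k(t(z_j))+\tfrac{c_j}{w}\rho(x,z_j)\big\}\Big\}.$$
Each $f_{k,j}$ is 1-Lipschitz and lies between $f_{k,0}$ and $f_{k,0}+c_j$. By (4.2),
$$t(x)+a\le f_{k,j}(x)\le t(x)+3a. \tag{4.4}$$
Moreover, for distinct points $q_{k,j}$ and $q_{l,j'}$ of $Q$,
$$|f_{k,j}(x)-f_{l,j'}(x)|\le\rho(q_{k,j},q_{l,j'}),\qquad x\in X. \tag{4.5}$$
Indeed, if $k=l$, the left side is at most $\max\{c_j,c_{j'}\}$, and (4.1) applies. If $k\ne l$, the left side is at most $4w$ by (4.3), while the right side is at least $4w$.

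*The metric $\rho'$.* The sets $Z$ and $Q$ are disjoint. Define a symmetric function $\sigma$ on pairs of points of $Y=Z\cup Q$ by letting $\sigma=\rho$ on $Z\times Z$ and on $Q\times Q$, and
$$\sigma(q_{k,j},x)=f_{k,j}(x),\qquad x\in Z.$$
For $q\in Q$ and $x,y\in Z$, the triangle inequalities hold because $\sigma(q,\cdot)$ is 1-Lipschitz on $Z$ and
$$\rho(x,y)\le t(x)+t(y)\le\sigma(q,x)+\sigma(q,y).$$
For $q,q'\in Q$ and $x\in Z$, they hold by (4.5) and
$$\rho(q,q')\le2a\le\sigma(q,x)+\sigma(q',x).$$
Thus $\sigma$ is a metric. Since $|\rho(q,x)-t(x)|<a$, (4.4) gives
$$0\le\sigma(q,x)-\rho(q,x)\le4a\le\theta(r-a)\le\theta\rho(q,x),\qquad q\in Q,\ x\in Z.$$
Let $\rho'$ be the extension given by Lemma 4.1 with $L=1+\theta$.

Any points $x,y$ of $X$ are within $\rho$-distance $2r$ of points $x',y'$ of $Y$. Hence
$$\rho'(x,y)\le4r+\sigma(x',y')+4r\le\rho(x,y)+12r+4a\le\rho(x,y)+13r.$$
This proves (i).

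*The function $\tau$.* Let $j(x)$ be the least $j\ge1$ with $\rho(x,z_j)<w/4$, and put
$$\tau(x)=c_{j(x)}/4.$$
Then $\tau\le w/4$. Also $\tau\ge c_j/4$ on $B(z_j,w/4)$, so $\tau$ is locally bounded away from zero.

*Proof of (ii).* Let $t_0=\rho(p,F)$ and $\nu=\lfloor t_0/w\rfloor$, so that $[t_0-w,t_0+w]\subseteq I_\nu$. Choose $k\equiv\nu$ and $l\equiv\nu+3\pmod m$. On $I_\nu$, the function $\psi_k$ has a constant value $s$, while $\psi_l$ has slope one because $m\ge6$.

Choose $x\in F$ with $t(x)<t_0+w/2$, and put
$$j=j(x),\qquad q=q_{k,j},\qquad c=c_j.$$
Both $t(x)$ and $t(z_j)$ belong to $I_\nu$, so $f_{k,j}(x)<s+c/4$. Since $F\subseteq Z$ and $\tau(x)=c/4$, we obtain $\rho''(q,F)<s+c/2$. Also,
$$\rho''(q_l,y)\ge\psi_l(t(y))\ge\psi_l(t_0),\qquad y\in F.$$
Therefore
$$\mathcal U=\{G\in\mathcal C(X):\rho''(q,G)<s+c/2,\ \ \rho''(q_l,G)>\psi_l(t_0)-w/2\}$$
is a neighborhood of $F$ in the Wijsman topology of $\rho''$.

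Let $G\in\mathcal U$ and $y\in G$. If $y\notin Z$, then
$$\rho''(q_l,y)\le2(r+a)<3r<t_0\le\psi_l(t_0)-w/2,$$
contrary to the definition of $\mathcal U$. Hence $y\in Z$, and
$$\psi_l(t(y))\ge\rho''(q_l,y)-w/4>\psi_l(t_0)-w=\psi_l(t_0-w).$$
It follows that $t(y)>t_0-w$, and so $\psi_k(t(y))\ge s$. If also $\rho(y,z_j)\ge w$, then the definition of $f_{k,j}$ gives
$$\rho''(q,y)\ge f_{k,j}(y)\ge s+c>\rho''(q,G)+c/2.$$
Consequently, all the sets $N(q,G,c/2)$, $G\in\mathcal U$, formed with respect to $\rho''$, lie in $B(z_j,w)$. This ball has $\rho''$-diameter at most $4w<r$. Thus $q\in W_r(F)$. ∎

**Theorem 4.3** *Let $(X,d)$ be complete and separable, let $P$ be a non-empty closed subspace without isolated points, and let $\epsilon>0$. Then there is a metric $\rho$ on $X$ with*
$$d\le\rho\le\min\{(1+\epsilon)d,\ d+\epsilon\}$$
*such that, with respect to $\rho$, the set $F^s\cap P$ is a dense $G_\delta$ in $P$ for every $F\in\mathcal C(X)$.*

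*Proof:* We may assume $\epsilon\le1$. Choose $\theta_n>0$ with $\prod(1+\theta_n)\le1+\epsilon$. Let $U_1,U_2,\dots$ list a countable base of non-empty open subsets of $P$, each occurring infinitely often. By Baire's theorem, each $U_n$ is uncountable.

Put $\rho_0=d$, and suppose $\rho_h,Q_h,\tau_h$ have been defined for $1\le h<n$. The set $Q_1\cup\dots\cup Q_{n-1}$ is countable and closed. Choose $p_n\in U_n$ outside it. Then choose $r_n>0$ so small that the $\rho_{n-1}$-ball $B_n=B(p_n,r_n)$ misses this set, $B_n\cap P\subseteq U_n$, and
$$13r_n\le2^{-n}\epsilon,\qquad 13r_n\le2^{-n}\tau_h(x)\quad(x\in B_n,\ 1\le h<n). \tag{4.6}$$
This is possible because each $\tau_h$ is locally bounded away from zero. Apply Lemma 4.2 to $\rho_{n-1}$, with $p=p_n$, $r=r_n$, $R=n$ and $\theta=\theta_n$, to obtain $\rho_n,Q_n,\tau_n$.

The metrics $\rho_n$ increase to a metric $\rho$ satisfying the stated bounds. Moreover, $\rho_{h-1}\le\rho\le2\rho_{h-1}$ for every $h\ge1$. Let $q\in Q_h$, $x\in X$ and $n>h$. Since $q\notin B_n$, the increment $\rho_n(q,x)-\rho_{n-1}(q,x)$ is zero if $x\notin B_n$. If $x\in B_n$, it is at most $2^{-n}\tau_h(x)$ by (4.6). Summing over $n>h$ gives
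$$\rho_h(q,x)\le\rho(q,x)\le\rho_h(q,x)+\tau_h(x).$$
Hence $\rho$ may be used as $\rho''$ in part (ii) of Lemma 4.2 at every stage.

Now let $F\in\mathcal C(X)$ and $\eta>0$, and let $U$ be a non-empty open subset of $P$. If $U$ meets $F$, it meets $W_\eta(F)$ by Lemma 3.1. Otherwise, $U$ contains a basic open set $V$ on which
$$0<\alpha\le d(\cdot,F)\le\beta<\infty$$
for some constants $\alpha,\beta$. Choose $n$ with $U_n=V$ so large that $3r_n<\alpha$, $r_n<\eta$ and $2\beta\le n$. Then
$$3r_n<\rho_{n-1}(p_n,F)\le n.$$
By Lemma 4.2, the set $Q_n\subseteq U$ meets $W_{r_n}(F)\subseteq W_\eta(F)$. Thus $W_\eta(F)\cap P$ is open and dense in $P$, and Baire's theorem completes the proof. ∎

## 5 Selections and Set Convergence

We can now prove our main result.

**Theorem 5.1** *Let $(X,d)$ be a complete separable metric space without isolated points, and let $\epsilon>0$. Then there is a metric $\rho$ with $d\le\rho\le\min\{(1+\epsilon)d,\ d+\epsilon\}$ for which the following holds, all notions being taken with respect to $\rho$. For every $F\in\mathcal C(X)$, the set $F^s$ is a dense $G_\delta$ in $X$. Moreover, for every such $F$ and every sequence $\{F_i\}$ in $\mathcal C(X)$, these statements are equivalent:*

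*(i) $F_i\to F$.*

*(ii) For every $p\in F^s$, every approximate nearest-point sequence for $p$ converges to $S_p(F)$.*

*(iii) For all $p$ in some dense $G_\delta$, the nearest points $S_p(F_i)$ and $S_p(F)$ exist and are unique, and $S_p(F_i)\to S_p(F)$.*

*(iv) The conclusion of (iii) holds for all $p$ in some dense set.*

*Proof:* Apply Theorem 4.3 with $P=X$, and note that $\rho$ is complete. Lemma 3.1 shows that (i) implies (ii). If (ii) holds, then (iii) holds on $F^s\cap\bigcap_iF_i^s$, which is a dense $G_\delta$ by Baire's theorem. Clearly (iii) implies (iv). Finally, (iv) gives
$$\rho(p,F_i)=\rho(p,S_p(F_i))\to\rho(p,S_p(F))=\rho(p,F)$$
for a dense set of $p$, which implies (i). ∎

In the compact case we obtain (1.1) without its first condition.

**Corollary 5.2** *Let $(X,d)$ be compact and without isolated points, and form nearest points using the metric $\rho$ of Theorem 5.1. Then $F^1$ is a dense $G_\delta$ for every $F\in\mathcal C(X)$, and the following are equivalent:*

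*(i) $F_i\to F$ in the Hausdorff metric of $d$.*

*(ii) $S_p(F_i)\to S_p(F)$ for all nearest-point selections $S_p$ with $p\in F^1$.*

*Proof:* Combine Theorem 5.1, Lemma 3.2 and fact (c) of section 2. ∎

**Example 5.3** The change of metric is necessary. As in [13, Example 5.6], let $X=[-1,1]^{\mathbb N}$ and $d(x,y)=\sum_n|x_n-y_n|/2^n$. Put
$$F=\{y\in X:2y_1+y_2\le1\}.$$
If $p\notin F$, then $d(p,y)\ge(2p_1+p_2-1)/4$ for all $y\in F$. Equality holds at the two distinct points
$$\big((1-p_2)/2,\ p_2,\ p_3,\dots\big),\qquad\big(p_1,\ 1-2p_1,\ p_3,\dots\big)$$
of $F$. Thus $F^1=F$. The constant sequence $F_i=X$ satisfies $S_p(F_i)=p=S_p(F)$ for every $p\in F^1$, but does not converge to $F$.

**Example 5.4** Isolated points cannot be allowed. Let $X$ consist of a circle $K$ and an isolated point $o$, with any compatible metric $\rho$. Let $\mu>0$ be the minimum of $\rho(o,\cdot)$ on $K$. If it is attained more than once, put $F=K$. Otherwise, put
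$$F=\{x\in K:\rho(o,x)\ge b\},$$
where $b>\mu$ is so close to $\mu$ that $F$ has more than one point and $\{x\in K:\rho(o,x)\le b\}$ has diameter less than $\mu$. The two ends of a component of $K\setminus F$ are then both nearest to $o$ in $F$.

In either case, $o\notin F^1$ and $\rho(p,F)<\mu\le\rho(p,o)$ for all $p\in K$. Hence the constant sequence $F_i=F\cup\{o\}$ satisfies (ii) of Corollary 5.2, but not (i).

**Example 5.5** Separability cannot be omitted. Let $X$ be the disjoint union of $[0,1]$ and a Banach space of cardinality greater than the continuum, with any compatible metric $\rho$. There are only continuum many continuous functions on $[0,1]$, so there are distinct points $x,y$ with $\rho(\cdot,x)=\rho(\cdot,y)$ on $[0,1]$. The uniqueness set of $\{x,y\}$ misses the open set $[0,1]$.

The equivalences in Theorem 5.1 use only completeness and the density of the sets $F^s$. We next determine when a norm already has this density property. A norm is *locally uniformly rotund* if $\|u\|=\|v_n\|=1$ and $\|u+v_n\|\to2$ imply $v_n\to u$.

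We use two known theorems. By James [4], a Banach space is reflexive if every continuous linear functional attains its norm. By Lau [7] (see also [2]), in a reflexive locally uniformly rotund space, the points having a nearest point in a given non-empty closed set are dense. The device of moving toward a nearest point, used below, goes back to Stechkin [18].

**Theorem 5.6** *For a real Banach space $X$ with its norm metric $\rho$, the following are equivalent:*

*(i) $F^s$ is dense for every $F\in\mathcal C(X)$.*

*(ii) $X$ is reflexive and its norm is locally uniformly rotund.*

*Proof:* Suppose (ii) holds. Since $F\subseteq F^s$, by Lau's theorem it suffices to approximate by points of $F^s$ any $q\notin F$ which has a nearest point $x\in F$. Put
$$R=\|x-q\|,\qquad u=(x-q)/R,\qquad p=x-\lambda Ru,\qquad0<\lambda<1.$$
Then $\rho(p,F)=\lambda R$, so
$$\mathcal U_n=\{G:\rho(q,G)>R-1/n,\ \ \rho(p,G)<\lambda R+1/n\}$$
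is a neighborhood of $F$. Take any $G_n\in\mathcal U_n$ and $y_n\in N(p,G_n,1/n)$, and write $y_n=p+\lambda Rv_n$. Then
$$\limsup\|v_n\|\le1,\qquad\liminf\|\lambda v_n+(1-\lambda)u\|\ge1.$$
Let $f_n$ be a norm-one functional norming $\lambda v_n+(1-\lambda)u$. These inequalities force $f_n(v_n)\to1$ and $f_n(u)\to1$. Hence $\|v_n\|\to1$ and $\|u+v_n\|\to2$. Local uniform rotundity gives $v_n\to u$, i.e. $y_n\to x$. Since the choices were arbitrary, $p\in F^s$. Now let $\lambda\uparrow1$.

Conversely, suppose (i) holds. For a norm-one functional $f$, let $H=\{f\ge0\}$, so that $\rho(z,H)=\max\{-f(z),0\}$. Choose $p\in H^s\setminus H$. Then $f$ attains its norm in the direction of $S_p(H)-p$. By James' theorem, $X$ is reflexive.

Now let $\|u\|=\|v_n\|=1$ and $\|u+v_n\|\to2$. Norm-one functionals $f_n$ norming $u+v_n$ satisfy $f_n(u)\to1$ and $f_n(v_n)\to1$. Any subsequence has a further subsequence along which $f_n$ converges weakly to some $f$, with $\|f\|=f(u)=1$. We work along that subsequence. Take $H$ and $p$ as above for this $f$, and put $R=-f(p)$ and $y_n=p+Rv_n$. For every $z$,
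$$\|y_n-z\|\ge f_n(y_n-z)\to-f(z).$$
Hence $H\cup\{y_n\}\to H$. The point $y_n$ is nearest to $p$ in $H\cup\{y_n\}$, and $p+Ru$ is nearest to $p$ in $H$. By Lemma 3.1, $y_n\to p+Ru$, i.e. $v_n\to u$. Since the initial subsequence was arbitrary, the whole sequence converges to $u$. ∎

In particular, if $X$ is a separable non-reflexive Banach space, then the metric of Theorem 5.1 cannot be induced by an equivalent norm.

The set $F^s$ depends on $F$, and one might hope to list countably many reference points of which at least one always works. We show that this fails, even for arbitrary *selections*, i.e. maps $S$ with $S(F)\in F$. For one continuous selection on a compact space, the known obstruction is orderability [8]. Topological obstructions to choosing points with finitely many rules appear in the work of Smale [16]. Our proof uses a known Borsuk–Ulam theorem for products of circles (cf. [10]), whose short proof we include.

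**Theorem 5.7** *Let $X$ be a metric space containing a homeomorphic copy of a closed disc, and let $S_1,S_2,\dots$ be selections on the non-empty compact subsets of $X$. Then there are non-empty compact sets $F_i,F$ with $D(F_i,F)\to0$ such that, for every $n$, the sequence $\{S_n(F_i)\}_i$ diverges. The convergence of $F_i$ to $F$ may be made as fast as we please.*

*Proof:* We may assume that $X$ is the closed unit disc in $\mathbb C$. Let $\mathbb T$ be the unit circle, and give $\Omega=\mathbb T^{\mathbb N}$ the metric $\delta(u,v)=\sum2^{-n}|u_n-v_n|$. For $u\in\Omega$ and $s\in\{-1,1\}^{\mathbb N}$, put
$$z(u,s)=\sum_{n=1}^\infty4^{-n}s_nu_n,\qquad K(u)=\{z(u,s):s\in\{-1,1\}^{\mathbb N}\}.$$
The map $z$ is continuous. It is one-to-one in $s$, since $4^{-n}>\sum_{m>n}4^{-m}$. The compact set $K(u)$ depends continuously on $u$ in the Hausdorff metric.

Write $S_n(K(u))=z(u,s^n(u))$, and let $a_n(u)$ be the $n$th coordinate of $s^n(u)$. Replacing $u_m$ by $-u_m$ leaves $K(u)$ unchanged. It therefore reverses the sign of $a_m$ and preserves $a_n$ for $n\ne m$.

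Let $E_n$ be the set of discontinuities of $a_n$. It is closed, invariant under these replacements, and non-empty because $\Omega$ is connected. The function
$$g_n(u)=a_n(u)\,\delta(u,E_n)$$
is continuous, vanishes exactly on $E_n$, is odd in $u_n$, and is even in each other coordinate.

Fix $M$ and set $u_m=1$ for $m>M$. Then $(g_1,\dots,g_M)$ defines a section of $L_1\oplus\dots\oplus L_M$ over $(\mathbb{RP}^1)^M$, where $L_n$ is the Möbius bundle pulled back from the $n$th factor. The top Stiefel–Whitney class of this sum is the product of the $M$ standard generators of the mod 2 cohomology ring, which is non-zero. Hence the section has a zero [9, §4]. Thus $E_1\cap\dots\cap E_M\ne\emptyset$ for every $M$. By compactness, some $u$ belongs to all the $E_n$.

For each pair $n,l$ of positive integers, choose $u^{n,l}$ with
$$a_n(u^{n,l})\ne a_n(u),\qquad\delta(u^{n,l},u)<1/(n+l).$$
List the sets $K(u^{n,l})$ in one sequence, inserting $F=K(u)$ between consecutive terms. The resulting sequence $\{F_i\}$ converges to $F$. It does so as fast as we please, since each $u^{n,l}$ may be taken arbitrarily close to $u$.

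If $\{S_n(F_i)\}_i$ converged, its limit would be $S_n(F)$. Any cluster point $s$ of $\{s^n(u^{n,l})\}_l$ would then satisfy $z(u,s)=z(u,s^n(u))$ and $s_n\ne a_n(u)$. This contradicts the injectivity of $z(u,\cdot)$. ∎

**Corollary 5.8** *Let $X$ be a metric space containing a homeomorphic copy of a closed disc. For any points $p_1,p_2,\dots$ of $X$, there is a non-empty compact set for which no $p_n$ is a uniqueness point.*

*Proof:* Apply Theorem 5.7, within the disc, to nearest-point selections defined by the $p_n$. If $p_n$ were a uniqueness point for the resulting $F$, then Lemmas 3.1 and 3.2, applied to the union of the disc and $\{p_n\}$, would make its selection converge. ∎

## 6 Application to Finite Horizon Approximation

Let the strategy space $(X,d)$ be complete, separable and without isolated points, and let $\rho$ be given by Theorem 5.1. This metric does not depend on the costs, so it may be fixed once for all problems on $X$.

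Following [13], an *algorithm* assigns to each $T>0$ a non-empty closed subset $A(T)$ of the set $X^*(T)$ of $T$-horizon optimal strategies. We put $A(\infty)=\limsup A(T)$, and let $X^*$ denote the set of infinite horizon optima. A *tie-breaking rule with reference point $p$* is a choice $x(T)\in A(T)$ such that
$$\rho(p,x(T))-\rho(p,A(T))\to0,\qquad\text{as }T\to\infty.$$
The proofs of Lemmas 3.1 and 3.3 apply without change to families indexed by $T$.

**Theorem 6.1** *Under these assumptions, the following are equivalent for any algorithm $A$:*

*(i) $A(T)$ converges in $\mathcal C(X)$, in the Wijsman topology of $\rho$.*

*(ii) For all $p$ in some dense $G_\delta$, every tie-breaking rule with reference point $p$ converges.*

*(iii) For all $p$ in some dense set, at least one tie-breaking rule with reference point $p$ converges.*

*In this case the limit in (i) is $A(\infty)$, and it is the closure of the set of limits obtained in (iii). If moreover $C$ is continuous and $C(\cdot,T)\to C$ uniformly on compact sets, then $A(\infty)\subseteq X^*$.*

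*Proof:* A limit in (i) must equal $A(\infty)$, by fact (a) of section 2. Hence (i) implies (ii), by Lemma 3.1 and the density of $A(\infty)^s$. Tie-breaking rules always exist, so (ii) implies (iii). Lemma 3.3 shows that (iii) implies (i), and it identifies the limit.

For the last assertion, suppose $T_i\to\infty$, $x_i\in A(T_i)$ and $x_i\to x$. The set $\{x,x_1,x_2,\dots\}$ is compact, so for every $y\in X$,
$$C(x)=\lim C(x_i,T_i)\le\lim C(y,T_i)=C(y).\qquad∎$$

**Remark** For compact $X$, condition (i) is the Hausdorff convergence in Theorem 6.1 of [13]. The criterion by selections in that theorem refers to $A(\infty)$ and its uniqueness set. Conditions (ii) and (iii) refer only to the finite horizon solutions. A compact strategy space with isolated points can be accommodated by passing to $X\times[0,1]$, with a cost-free second variable, and to the sets $A(T)\times\{0\}$. This does not affect Hausdorff convergence.

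By Baire's theorem, one reference point serves for any countable collection of convergent algorithms on $X$. Our last example shows that the roles cannot be reversed, even for discounted problems with bounded costs.

**Example 6.2** Let $X=[-1,1]^{\mathbb N}$ and $0<\alpha<1$, and let $S_1,S_2,\dots$ be any selections on $\mathcal C(X)$. For a non-empty closed set $K\subseteq[-1,1]^2$, write
$$\widetilde K=\{x\in X:(x_1,x_2)\in K\}.$$
The first two coordinates of $S_n(\widetilde K)$ define a selection on the square. By Theorem 5.7, there are sets $K_i$ within Euclidean Hausdorff distance $\alpha^i$ of a compact set $K$, such that $\{S_n(\widetilde K_i)\}_i$ diverges for every $n$.

Put $h_1=0$, and for $i\ge2$ let $h_i(x)$ be the Euclidean distance from $(x_1,x_2)$ to $K_i$. The stage costs
$$c_1=0,\qquad c_i=\alpha^{-i}(h_i-h_{i-1}),\quad i\ge2,$$
are continuous and uniformly bounded. For integer horizons $T\ge2$,
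$$C(x,T)=\sum_{i=1}^T\alpha^ic_i(x)=h_T(x).$$
Thus $X^*(T)=\widetilde K_T$ converges to $X^*=\widetilde K$, while every one of the given selections diverges. Nevertheless, by Theorem 6.1, the $\rho$-nearest points of $X^*(T)$ converge to an infinite horizon optimum for all reference points in a dense $G_\delta$.
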